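# The price of thinning in the uniform convergence of a fuzzy set estimator of the density function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the uniform error, on a compact interval, of the fuzzy set density estimator with that of the kernel estimator built from the same compactly supported Borel thinning function. Over densities with second derivative bounded by one, and with optimal bandwidths, their worst-case risks satisfy $\mathcal F_n\le C\min_{k\le n}(\mathcal K_k+k/n)$. Thus, if the kernel estimator attains the minimax rate $(\log n/n)^{2/5}$, the fuzzy set estimator attains $(\log n/n)^{2/7}$. We construct an even, continuous, non-monotone thinning function for which both rates are exact. The upper bound comes from an inequality with sharp constants for measurable classes of $[0,1]$-valued functions. Under independent uniform marks, it gives the rate $n^{-1/3}$ for the subgraphs of every such Donsker class, and this exponent is optimal.

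*Key words and phrases.* Density estimation, fuzzy set, thinned point process, uniform convergence, comparison inequality.

## 1 Introduction

The uniform convergence of kernel density estimators is well understood for regular kernels. Giné and Guillou (2002) and Einmahl and Mason (2005) obtained sharp rates under Vapnik–Chervonenkis (VC) conditions, and Bertrand-Retali (1978) and Wu and Wu (2022) treated Riemann integrable kernels. The fuzzy set estimator of Falk and Liese (1998) uses the kernel $\varphi$ differently: it retains each observation with a probability given by $\varphi$ and counts the retained points. Fajardo, Ríos and Rodríguez (2012) realized this thinning with one uniform mark per observation. They proved uniform consistency for symmetric $\varphi$ that are monotone on the positive half-line, where monotonicity supplies a VC class. Fajardo (2014) studied the integrated mean square error.

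At a fixed point, thinning only changes the constant in the asymptotic variance. For monotone $\varphi$, the usual VC bounds show that it does not change the uniform rate either. It is therefore natural to ask whether monotonicity can be dropped, so that the fuzzy set estimator inherits whatever uniform rate the kernel estimator has.

In this paper we show that it does not inherit the rate, and we determine the largest possible loss. For any compactly supported Borel $\varphi$, if the kernel estimator has worst-case uniform risk $\varepsilon\le1$ over a class of twice differentiable densities with $k$ observations, then the fuzzy set estimator has risk $O(\varepsilon)$ with $k/\varepsilon$ observations. For every regularly decreasing rate of the kernel estimator, we construct a continuous $\varphi$ that shows the factor $1/\varepsilon$ to be necessary. In these examples even a bandwidth chosen after seeing the data, the marks and the true density does not help.

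The upper bound is a statement about the subgraphs of an arbitrary class of functions. The closest general result that we know is the margin inequality of Koltchinskii and Panchenko (2002), which replaces an indicator by a Lipschitz ramp. For a Donsker class it gives the rate $n^{-1/4}$, which they showed to be optimal for the Lévy distance between margin distributions. With independent uniform marks we obtain $n^{-1/3}$, together with the sharp constant and without entropy assumptions. A cubic dependence on the accuracy was found by Dirksen, Mendelson and Stollenwerk (2022) for Gaussian linear functionals with uniform thresholds. Bartl and Mendelson (2023) bounded related processes through the $\gamma_1$ functional, assuming subexponential increments.

Our main tool compares thinning with uniform subsampling. Its proof replaces one coordinate at a time, as in the contraction principle of Ledoux and Talagrand (1991, Theorem 4.12). Our lower bounds exploit the observations whose marks are nearest to being accepted, an idea also used by Dirksen, Mendelson and Stollenwerk (2022). We combine it with the classical nested interval argument for lacunary sequences.

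Section 2 defines the estimators and their risks. Section 3 gives the conditions and the three theorems, which are proved in the Appendix.

## 2 Fuzzy set and kernel estimators of the density function

Let $X_1,X_2,\dots$ be i.i.d. with density $f$. Let the marks $V_1,V_2,\dots$ be i.i.d. uniform on $(0,1)$ and independent of the sample. A *thinning function* is a Borel function $\varphi:\mathbb R\to[0,1]$ that vanishes outside $[-1,1]$ and satisfies $A=\int\varphi>0$. For a bandwidth $b\in(0,1]$ we write $u_i(x)=(X_i-x)/b$.

**Definition 1.** The fuzzy set estimator and the kernel estimator associated with $\varphi$ are
$$\hat\vartheta_{n,b}(x)=\frac1{nbA}\sum_{i=1}^n\mathbb 1\{V_i\le\varphi(u_i(x))\},\qquad \hat f_{n,b}(x)=\frac1{nbA}\sum_{i=1}^n\varphi(u_i(x)).$$

Let $\|\cdot\|$ be the supremum norm on $I=[-1,1]$. Let $\Sigma$ be the set of twice continuously differentiable densities on $\mathbb R$ with $|f''|\le1$. Taylor's formula gives $f\le1$ and $|f'|\le2$ for $f\in\Sigma$.

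**Definition 2.** The uniform risks are
$$F_n(b,f)=\mathbb E\|\hat\vartheta_{n,b}-f\|,\qquad K_n(b,f)=\mathbb E\|\hat f_{n,b}-f\|.$$
Their optimal worst-case values are
$$\mathcal F_n=\inf_{0<b\le1}\sup_{f\in\Sigma}F_n(b,f),\qquad \mathcal K_n=\inf_{0<b\le1}\sup_{f\in\Sigma}K_n(b,f).$$

**Remark 1.** Since $\hat f_{n,b}=\mathbb E[\hat\vartheta_{n,b}\mid X_1,\dots,X_n]$, Jensen's inequality gives $K_n\le F_n$ and $\mathcal K_n\le\mathcal F_n$. The minimax rate over $\Sigma$ is $(\log n/n)^{2/5}$ (Khas'minskii, 1978).

We also consider an abstract form of the problem. Let the $X_i$ have law $P$ on a Polish space, let $\mathcal G$ be a class of $[0,1]$-valued functions on that space, and put $Pg=\int g\,dP$. Define
$$r_n=\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^ng(X_i)-Pg\Big|,\qquad s_n=\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\mathbb 1\{V_i\le g(X_i)\}-Pg\Big|.$$
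Thus $s_n$ is the uniform error over the subgraphs of $\mathcal G$.

## 3 Main results

The first condition ensures that all suprema are universally measurable (see Dudley, 1999, Section 5.3).

(C1) $\mathcal G=\{g_\theta:\theta\in\Theta\}$, where $\Theta$ is a nonempty Borel subset of a Polish space and $(\theta,x)\mapsto g_\theta(x)$ is Borel.

To compare the estimators at a fixed density we use the following condition.

(C2) There are constants $c_1,c_2$ such that $0<c_1\le f\le c_2$ on $[-2,2]$.

The last condition describes the kernel rates for which we construct examples.

(C3) The sequence $\rho_n\in(0,1]$ is nonincreasing and tends to zero, $n^{2/5}\rho_n$ is nondecreasing, and $\rho_n\ge c(\log n/n)^{2/5}$ for some $c>0$.

It holds for $\rho_n=(\log(en)/n)^{2/5}$, and for $\rho_n=n^{-\alpha}$ with $0<\alpha<2/5$.

**Theorem 1.** (a) *Under condition* (C1), *for every $n$,*
$$r_n\le s_n\le\min_{1\le k\le n}\Big(r_k+\frac k{2n}\Big)+3\sqrt{\frac{\log(2n)}n}.$$

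(b) *Let $\rho_k\in[0,1]$ be any sequence such that $k\rho_k$ is nondecreasing, and let $P$ be uniform on $[0,1]$. There is a class satisfying* (C1) *such that $r_k\le\rho_k$ for all $k$ and, for all $n$,*
$$s_n\ge\min_{1\le k\le n}\Big(\rho_k+\frac k{2n}\Big)-\frac3{\sqrt n}.$$

**Remark 2.** The sequence $kr_k$ is always nondecreasing, so the restriction in (b) is harmless. If $r_k\le Dk^{-1/2}$ for all $k$, the choice $k\sim(Dn)^{2/3}$ gives
$$\limsup_{n\to\infty}n^{1/3}s_n\le\tfrac32D^{2/3}.$$
Part (b) with $\rho_k=\min(1,Dk^{-1/2})$ shows that equality can occur. Every Donsker class of $[0,1]$-valued functions satisfies the hypothesis for some $D$. Taking $\rho_k=k^{-1/2-\eta}$ with small $\eta>0$ gives Donsker classes for which $s_n\ge cn^{-(1+2\eta)/(3+2\eta)}$ for large $n$. Hence the exponent $1/3$ cannot be increased for Donsker classes.

**Theorem 2.** *Let $\varphi$ be any thinning function.*

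(a) *Under condition* (C2), *there is $C=C(A,c_1,c_2)$ such that, for all $n$ and $b\in(0,1]$,*
$$\min\{1,F_n(b,f)\}\le C\min_{1\le k\le n}\Big(K_k(b,f)+\frac kn\Big).$$
*Moreover, for any sequence $b_n\in(0,1]$, we have $F_n(b_n,f)\to0$ if and only if $K_n(b_n,f)\to0$.*

(b) *There is $C=C(A)$ such that, for all $n$,*
$$\mathcal F_n\le C\min_{1\le k\le n}\Big(\mathcal K_k+\frac kn\Big).$$

**Theorem 3.** *Let $(\rho_n)$ satisfy* (C3), *and put $\rho_n^*=\min_{1\le k\le n}(\rho_k+k/n)$. Let $\varphi_0(u)=\frac12(1-u^2)_+$ and $0<\gamma\le1$. There is an even continuous thinning function $\varphi$, with $\varphi_0\le\varphi\le(1+\gamma)\varphi_0$, that has the following properties.*

(a) *$\mathcal K_n\asymp\rho_n$ and $\mathcal F_n\asymp\rho_n^*$ as $n\to\infty$.*

(b) *Let $f\in\Sigma$ and $b_0\in(0,1]$. Suppose that $f''$ has no zero in $[x_0-b_0,x_0+b_0]$ for some $x_0\in(-1,1)$. Then there is $c>0$ such that, almost surely, for all large $n$,*
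$$\|\hat\vartheta_{n,b}-f\|\ge c\rho_n^*\qquad\text{simultaneously for all }b\in(0,b_0].$$

**Remark 3.** Take $k\asymp n^{5/7}(\log n)^{2/7}$ in Theorem 2(b). Then
$$\mathcal K_n=O\big((\log n/n)^{2/5}\big)\quad\Longrightarrow\quad\mathcal F_n=O\big((\log n/n)^{2/7}\big).$$
By Theorem 3, both rates are exact for an arbitrarily small uniform perturbation of the Epanechnikov kernel. Likewise, a kernel rate $n^{-\alpha}$ with $0<\alpha<2/5$ becomes $n^{-\alpha/(1+\alpha)}$ in the worst case. These examples satisfy every assumption that Fajardo, Ríos and Rodríguez (2012) impose on $\varphi$ except monotonicity. They are very irregular, and we claim no loss of rate for smooth or monotone $\varphi$.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants whose values may change. For $0<p\le1$, let $\xi_1,\dots,\xi_n$ be i.i.d. Bernoulli$(p)$ variables independent of everything else, and put $\nu=\sum_i\xi_i$.

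The following lemma is the basis of both upper bounds.

**Lemma 1.** *Let $\Theta$ be as in* (C1). *Let $\Phi:\Theta\to\mathbb R$ be bounded and Borel, and let $t_1,\dots,t_n:\Theta\to[0,1]$ be Borel. For $\sigma\in\{-1,1\}$,*
$$\mathbb E\sup_\theta\Big\{\Phi(\theta)+\sigma\sum_{i=1}^n\mathbb 1\{V_i\le t_i(\theta)\}\Big\}\le\mathbb E\sup_\theta\Big\{\Phi(\theta)+\frac\sigma p\sum_{i=1}^n\xi_it_i(\theta)\Big\}+\frac{np}2.$$

**Proof.** We replace the summands one at a time, conditioning on the others and absorbing them into $\Phi$. It therefore suffices to treat $n=1$, and we may assume that $\sup\Phi=0$.

Let $\sigma=1$, and put
$$Y=\sup_\theta\big(\Phi+\mathbb 1\{V\le t\}\big)\in[0,1],\qquad M=\sup_\theta(\Phi+t/p)\ge0.$$
The expectation on the right side of the lemma equals $pM$. If $Y>y\in(0,1)$, then some $\theta$ satisfies $V\le t(\theta)$ and $\Phi(\theta)>y-1$. Consequently
$$V\le t(\theta)\le p(M-\Phi(\theta))<p(M+1-y).$$
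Hence $\mathbb EY\le\int_0^1p(M+1-y)\,dy=pM+p/2$.

For $\sigma=-1$, note that $-\mathbb 1\{V\le t\}\le\mathbb 1\{1-V\le1-t\}-1$, and apply the first case to $1-V$ and $1-t$. The resulting extra term $\xi/p-1$ does not depend on $\theta$ and has mean zero. □

We use two standard facts. First, let each of $Z_1,\dots,Z_Q$ be a function of at most $m$ members of an independent family, and suppose that changing one member changes it by at most $1$. The bounded differences inequality (Boucheron, Lugosi and Massart, 2013, Theorems 2.5 and 6.2) gives
$$\mathbb E\max_lZ_l\le\max_l\mathbb EZ_l+\sqrt{(m/2)\log Q}.\tag{A.1}$$

Second, by Jensen's inequality, $mr_m$ is nondecreasing and $r_m$ is nonincreasing in $m$. Therefore
$$mr_m\le\max(m,k)\,r_k\qquad(m\ge0,\ k\ge1),\tag{A.2}$$
where the left side is zero for $m=0$.

**Proof of Theorem 1.** (a) The first inequality is Jensen's. For the second, fix $k\le n$ and take $p=\min\{1,(k+\sqrt n)/n\}$. Split $\mathcal G$ into at most $n$ nonempty classes $\mathcal G_l$, on each of which $|Pg-a_l|\le1/(2n)$ for some constant $a_l$. Put
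$$Z_{l,\sigma}=\sup_{g\in\mathcal G_l}\sigma\sum_{i=1}^n\big(\mathbb 1\{V_i\le g(X_i)\}-Pg\big).$$
We apply Lemma 1 conditionally on the sample and use the identity
$$\frac1p\sum_i\xi_ig(X_i)-nPg=\frac1p\sum_i\xi_i\big(g(X_i)-Pg\big)+\Big(\frac\nu p-n\Big)a_l+\Big(\frac\nu p-n\Big)(Pg-a_l).$$
The second term on the right is centered and does not depend on $g$. The supremum of the absolute value of the third has mean at most $1$. By (A.2),
$$\mathbb EZ_{l,\sigma}\le\frac{r_k}p\,\mathbb E\big[\nu+(k-\nu)_+\big]+1+\frac{np}2.$$

If $p=1$, then $(k-\nu)_+=0$. Otherwise,
$$(k-\nu)_+=(np-\nu-\sqrt n)_+\le\frac{(np-\nu)^2}{4\sqrt n},$$
which has mean at most $p\sqrt n/4$. In both cases $\mathbb EZ_{l,\sigma}\le nr_k+k/2+\frac74\sqrt n$. Applying (A.1) to the pairs $(X_i,V_i)$, with $Q\le2n$, we obtain
$$ns_n\le nr_k+\frac k2+\frac74\sqrt n+\sqrt{(n/2)\log(2n)}.$$
This implies (a).

(b) Let $\mathcal G$ consist of the finitely supported functions $g:[0,1]\to[0,1]$ such that
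$$\sum_{x\in S}g(x)\le|S|\rho_{|S|}\qquad\text{for every finite nonempty }S.$$
Parametrizing $g$ by its support and its values shows that (C1) holds. Since $Pg=0$ and the $X_i$ are almost surely distinct, $r_k\le\rho_k$.

Let $V_{(1)}<\dots<V_{(n)}$ be the ordered marks. Put
$$\theta=\min_{k\le n}\Big(\rho_k+\frac k{2n}\Big),\qquad \Delta=\max_i\Big(V_{(i)}-\frac in\Big)_+,\qquad M=\Big\lfloor n(\theta-\Delta)-\frac12\Big\rfloor\le n.$$
Suppose that $M\ge1$. Define $g(X_i)=V_i$ for the $M$ indices with the smallest marks, and $g=0$ elsewhere. For $k\le M$, the mean of the $k$ largest values of $g$ is at most
$$\frac{M-(k-1)/2}n+\Delta\le\theta-\frac k{2n}\le\rho_k.$$
For $k>M$, the sum of all its values is at most $M\rho_M\le k\rho_k$. Hence $g\in\mathcal G$.

It follows that the supremum defining $s_n$ is at least $M/n\ge\theta-\Delta-3/(2n)$. This is also trivially true when $M\le0$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\mathbb E\Delta\le\sqrt{\pi/(2n)}$, which proves (b). □

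For the density estimators, fix $b$ and write
$$\ell=\log(2/b),\qquad\Delta_k=\mathbb E\|\hat f_{k,b}-\mathbb E\hat f_{k,b}\|.$$
Jensen's inequality gives $\|\mathbb E\hat f_{k,b}-f\|\le K_k(b,f)$, so that $\Delta_k\le2K_k(b,f)$. The sequence $\Delta_k$ has the same monotonicity properties as $r_k$, and in particular it satisfies (A.2). The next lemma will absorb the remainder terms in Theorem 2.

**Lemma 2.** *Under condition* (C2), *there is $c=c(c_1,c_2)>0$ such that*
$$K_k(b,f)\ge c\max\big\{k^{-1/2},\ \min(1,\ell/(kb))\big\}.$$

**Proof.** It suffices to bound $\Delta_k$ from below. The variable $Y_i=\varphi(u_i(1))$ has mean at least $c_1bA$, and it vanishes when $X_i\in[-2,0)$. Thus $\mathbb E|Y_1-\mathbb EY_1|\ge2c_1^2bA$. Symmetrization, Khintchine's inequality and the Cauchy–Schwarz inequality give
$$\mathbb E\Big|\sum_{i=1}^k(Y_i-\mathbb EY_i)\Big|\ge c\,\mathbb E\Big(\sum_{i=1}^k(Y_i-\mathbb EY_i)^2\Big)^{1/2}\ge c\sqrt k\,\mathbb E|Y_1-\mathbb EY_1|.$$
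Hence $\Delta_k\ge ck^{-1/2}$. This also proves the other bound when $b$ is bounded away from zero, so we may assume that $b$ is small in terms of $c_2$.

Choose at least $2/(3b)$ disjoint windows $[x_l-b,x_l+b]$ with $x_l\in I$, and let $m_0=\lfloor\ell/(8c_2b)\rfloor$. For a sample of size $m\le m_0$, each window is empty with probability at least
$$(1-2c_2b)^m\ge e^{-\ell/2}=\sqrt{b/2}.$$
The expected number $\mu$ of empty windows is therefore at least $1$. These events are pairwise negatively correlated, so some window is empty with probability at least $\mu^2/(\mu+\mu^2)\ge1/2$.

At the center of an empty window, $\hat f_{m,b}=0$ while $\mathbb E\hat f_{m,b}\ge c_1$. Thus $\Delta_m\ge c_1/2$ for $m\le m_0$. For $k>m_0$ we use $k\Delta_k\ge m_0\Delta_{m_0}$. □

**Proof of Theorem 2.** At first we assume only that $f\le c_2$ on $[-2,2]$. Cover $I$ by $\lceil1/b\rceil\le2/b$ intervals $I_l\subset I$ of length at most $2b$. Let $N_l$ be the number of observations within distance $b$ of $I_l$, and let $N=\max_lN_l$. Each $N_l$ is binomial with mean at most $4c_2nb$, so
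$$\mathbb EN\le\log\sum_l\mathbb Ee^{N_l}\le\ell+7c_2nb.\tag{A.3}$$

Fix $k\le n$, take $p=k/n$, and condition on the sample. The variable
$$Z_{l,\sigma}=nbA\sup_{x\in I_l}\sigma\big(\hat\vartheta_{n,b}(x)-f(x)\big)$$
depends on only $N_l$ marks. Lemma 1, applied to these marks, gives
$$\mathbb E[Z_{l,\sigma}\mid X]\le\mathbb E\Big[\Big\|\frac1p\sum_i\xi_i\varphi(u_i(\cdot))-nbAf\Big\|\ \Big|\ X\Big]+\frac{pN}2.$$
Now apply (A.1) conditionally, with $m=N$ and $\log Q\le2\ell$, and take expectations. The observations with $\xi_i=1$ form an i.i.d. sample of independent size $\nu$. Therefore
$$F_n(b,f)\le\mathbb E\Big\|\frac\nu k\hat f_{\nu,b}-f\Big\|+\frac{p\,\mathbb EN/2+\sqrt{\ell\,\mathbb EN}}{nbA},$$
where $\nu\hat f_{\nu,b}=0$ if $\nu=0$.

Let $\bar f=\mathbb E\hat f_{1,b}$. We have
$$\frac\nu k\hat f_{\nu,b}-f=\frac\nu k(\hat f_{\nu,b}-\bar f)+\frac\nu k(\bar f-f)+\Big(\frac\nu k-1\Big)f.$$
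By (A.2), and since $\mathbb E\nu=k$, the expected norms of the three terms are at most $2\Delta_k$, $K_k(b,f)$ and $c_2k^{-1/2}$. With $\lambda=\ell/(nb)$, (A.3) now yields
$$F_n(b,f)\le C\Big\{K_k(b,f)+\frac kn+k^{-1/2}+\sqrt\lambda+\lambda\Big\}.\tag{A.4}$$

Let $\bar K\ge K_k(b,f)$ be any number that satisfies the lower bound of Lemma 2. If $\ell/(kb)>1$, then $\bar K\ge c$. Otherwise $\lambda=(k/n)\cdot\ell/(kb)\le k/n$, and $\sqrt\lambda\le k/n+\ell/(kb)$. In either case,
$$\min\{1,F_n(b,f)\}\le C(\bar K+k/n).\tag{A.5}$$

Under (C2) we may take $\bar K=K_k(b,f)$, which proves the inequality in (a). Moreover,
$$K_k(b,f)\le K_n(b,f)+\frac nk\Delta_n\le\frac{3n}kK_n(b,f).$$
When $K_n\le1$, the choice $k=\lceil n\sqrt{K_n}\rceil$ gives $\min\{1,F_n\}\le C(\sqrt{K_n}+1/n)$. Together with Remark 1, this proves the equivalence in (a).

For (b), take $\bar K=\sup_{f\in\Sigma}K_k(b,f)$. It satisfies the lower bound of Lemma 2 because $\Sigma$ contains the standard normal density. In (A.5), take the supremum over $f\in\Sigma$ and then the infimum over $b$. The truncation at $1$ can be removed, since the choice $b=1$ shows that $\mathcal F_n\le1+1/A$. □

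We now construct the thinning function of Theorem 3. Let $\langle y\rangle$ denote the distance from $y$ to the nearest integer. For $j\ge1$ put
$$L_j=2^{j(j+1)},\qquad\psi_j(u)=\min\big\{1,\ (2-4^{j+1}\langle L_ju\rangle)_+\big\}.$$
The function $\psi_j$ is even, has period $1/L_j$, and has Lipschitz constant $4^{j+1}L_j=L_{j+1}$. In each period it is positive on a proportion $4^{-j}$ of the points, and it equals $1$ on an interval of length $2/L_{j+1}$.

**Lemma 3.** *For any $J\ge0$ and any real numbers $u_1,\dots,u_M$, there is $t\in[0,2/L_{J+2}]$ such that $\psi_{J+1+i}(u_i-t)=1$ for all $i\le M$.*

**Proof.** Every closed interval of length $2/L_j$ contains a closed interval of length $2/L_{j+1}$ on which $t\mapsto\psi_j(u-t)$ equals $1$. Apply this successively with $j=J+1+i$ and $u=u_i$. □

**Proof of Theorem 3.**

*Step 1: the thinning function.* By (C3), $m_n=n\sqrt{\rho_n}$ increases to infinity. Define
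$$h_j=\rho_{n(j)},\qquad n(j)=\min\{n:m_n\ge j\}.$$
Then $h_j\le1$, and $h_j$ is nonincreasing and tends to zero. Also,
$$h_j\ge\rho_n\ \text{ for }j\le m_n,\qquad h_j\le\rho_n\ \text{ for }j>m_n.\tag{A.6}$$
If $j\le m_n$, put $R=h_j/\rho_n$. Condition (C3) gives $n/n(j)\ge R^{5/2}$, so that $m_n/j\ge m_n/m_{n(j)}\ge R^2$. Thus $h_j\le\rho_n\sqrt{m_n/j}$. Consequently, for every $N$,
$$\sum_{j\le N}h_j\le\rho_n(2m_n+N).\tag{A.7}$$

We define
$$\varphi=\varphi_0\Big(1+\gamma\sup_{j\ge1}h_j\psi_j\Big),\qquad\varphi_J=\varphi_0\Big(1+\gamma\max_{1\le j\le J}h_j\psi_j\Big).$$
The function $\varphi_J$ is $L_{J+1}$-Lipschitz, and $\varphi_J$ increases uniformly to $\varphi$. So $\varphi$ is continuous and even, and $\varphi_0\le\varphi\le(1+\gamma)\varphi_0\le1$.

In the rest of the proof, $J=\lceil2\log_2n\rceil$ and $\delta=4^{-J}\le n^{-4}$. Then
$$\int(\varphi-\varphi_J)\le\sum_{j>J}4^{-j}\le\delta.\tag{A.8}$$

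*Step 2: $\mathcal K_n\le C\rho_n$.* It suffices to consider large $n$. Take $b=\sqrt{\rho_n}$ and $m=nb=m_n\ge cn^{4/5}$, and let $f\in\Sigma$. Since $\varphi$ is even, the bias is at most $b^2/2=\rho_n/2$. To bound the stochastic error, write
$$\varphi=\sum_{j=0}^J\chi_j+(\varphi-\varphi_J),\qquad\chi_0=\varphi_0,\quad\chi_j=\varphi_j-\varphi_{j-1}.$$

The function $\chi_j$ takes values in $[0,1]$, is $2L_{j+1}$-Lipschitz, and vanishes outside a set of measure $2\cdot4^{-j}$. Hence
$$S_j(x)=\sum_{i=1}^n\big\{\chi_j(u_i(x))-\mathbb E\chi_j(u_i(x))\big\}$$
has variance at most $2m4^{-j}$. It also varies by at most $4$ between neighboring points of a grid of mesh $b/(nL_{j+1})$. The logarithm of the number of grid points in $I$ is at most $C(\log n+j^2)$. Bernstein's maximal inequality (Boucheron, Lugosi and Massart, 2013, Corollary 2.6) gives
$$\sum_{j=0}^J\mathbb E\|S_j\|\le C\sum_{j=0}^J\Big\{2^{-j}\sqrt{m(\log n+j^2)}+\log n+j^2\Big\}\le C\sqrt{m\log n}\le Cm\rho_n.$$
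The last inequality uses $\rho_n^{5/2}\ge c\log n/n$.

For the remainder, we have
$$0\le(\varphi-\varphi_J)(u)\le\mathbb 1\{|u|\le1\}\sup_{j>J}h_j\psi_j(u).$$
Let $E$ be the event that there are no $j>J$ and $i\ne i'$ in $\{1,\dots,n\}$ with
$$|X_i-X_{i'}|\le2b\quad\text{and}\quad\langle L_j(X_i-X_{i'})/b\rangle\le4^{-j}.$$
Given $X_{i'}$, these two conditions confine $X_i$ to a set of measure at most $8b4^{-j}$. Since $f\le1$, it follows that $\mathbb P(E^c)\le Cn^2\delta\le Cn^{-2}$.

On $E$, for each $x$ and each $j>J$, at most one index $i$ satisfies both $|u_i(x)|\le1$ and $\psi_j(u_i(x))>0$. Different observations therefore use different heights $h_j$. With $N$ as in (A.3), inequality (A.7) gives, on $E$,
$$\sup_{x\in I}\sum_i(\varphi-\varphi_J)(u_i(x))\le\sum_{j\le N}h_j\le\rho_n(2m+N).$$
Off $E$ this supremum is at most $n$. By (A.3), its expectation is at most $Cm\rho_n$. The same bound then holds for the supremum of the centered sum. Dividing by $mA$ completes this step.

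*Step 3: the critical scale.* Let $k$ be the largest integer in $[1,n]$ with $k\le n\rho_k$, and put $\varepsilon=\rho_k$. For large $n$ this integer exists and is less than $n$. Moreover $k\to\infty$, so $\varepsilon\to0$, and $\rho_n^*\le2\varepsilon$.

By maximality, $(k+1)/n>\rho_{k+1}\ge\varepsilon/2$. Hence $n\varepsilon/4\le k\le n\varepsilon$. Using $\rho_k\ge\rho_1k^{-2/5}$ and (A.6), we obtain
$$\varepsilon\ge cn^{-2/7},\qquad h_j\ge\varepsilon\ \text{ for all }j\le n\varepsilon^{3/2}/4.\tag{A.9}$$

Let $f$, $x_0$ and $b_0$ be as in (b). Choose $a>0$ such that $[x_0-2a,x_0+2a]\subset I$ and $f''$ has no zero in $[x_0-a-b_0,x_0+a+b_0]$. Put
$$W=[x_0-a,x_0+a],\qquad H=[x_0-a/2,x_0+a/2],\qquad q=\mathbb P(X_1\in H).$$
Then $q>0$, because $f''$ does not vanish on $H$. We shall prove that $\|\hat\vartheta_{n,b}-f\|\ge c\varepsilon$ for all $b\le b_0$, outside events whose probabilities are summable in $n$. By the Borel–Cantelli lemma, this gives (b).

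*Step 4: bandwidths $b\le\sqrt\varepsilon$.* Let $d=2/L_{J+2}$, so that $L_{J+1}d\le\delta$. Define
$$\underline\varphi=(\varphi_J-\delta)_+,\qquad\overline\varphi=(1+\gamma\varepsilon)\varphi_0-2\delta.$$
For $0\le t\le d$, the Lipschitz bounds give
$$\varphi(u-t)\ge\underline\varphi(u)\quad\text{for all }u,\tag{A.10}$$
$$\varphi(u-t)\ge\overline\varphi(u)\quad\text{if }\psi_j(u-t)=1\text{ for some }j\text{ with }h_j\ge\varepsilon.\tag{A.11}$$

Consider the following subsets of $[-1,1]\times(0,1]$:
$$G=\{(u,v):\varphi(u)<v\le\overline\varphi(u)\},\qquad B=\{(u,v):\underline\varphi(u)<v\le\varphi(u)\}.$$
By (A.8), the area of $B$ is at most $3\delta$. All the $\psi_j$ vanish on a subset of $[-1/2,1/2]$ of measure at least $2/3$, and there $\varphi=\varphi_0\ge3/8$. Hence the area of $G$ is at least $\gamma\varepsilon/4-2\delta\ge\gamma\varepsilon/5$ for large $n$.

Let $g(v)$ and $\beta(v)$ be the lengths of the sections of $G$ and $B$ at height $v$. By Hoeffding's and Markov's inequalities,
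$$\sum_{i=1}^n\mathbb 1\{X_i\in H\}g(V_i)\ge\frac{q\gamma n\varepsilon}{10}\qquad\text{and}\qquad n\sum_{i=1}^n\beta(V_i)\le1,\tag{A.12}$$
except on an event of probability at most $e^{-cn\varepsilon^2}+3n^2\delta$. These probabilities are summable by (A.9). Note that (A.12) does not involve $b$.

Assume (A.12), let $n$ be large, and take any $b\le\sqrt\varepsilon$. In particular, $b\le a/2$. Let $T(x)$ and $\Lambda(x)$ count the indices $i$ for which $(u_i(x),V_i)$ belongs to $G$ and to $B$, respectively. A change of variables gives
$$\int_W\big(T(x)-n\Lambda(x)\big)\,dx\ge b\sum_{i=1}^n\big(\mathbb 1\{X_i\in H\}g(V_i)-n\beta(V_i)\big)\ge c_0nb\varepsilon,$$
where $c_0=q\gamma/20$. Since $W$ has length at most $1$, some $x\in W$ satisfies $T(x)-n\Lambda(x)\ge c_0nb\varepsilon>0$. As $T\le n$, this forces
$$\Lambda(x)=0,\qquad T(x)\ge M:=\lceil c_0nb\varepsilon\rceil.$$

Choose $M$ of the indices counted by $T(x)$, and apply Lemma 3 to their values $u_i(x)$. This gives $t\in[0,d]$. Put $x'=x+bt\in I$, so that $u_i(x')=u_i(x)-t$. For large $n$,
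$$J+1+M\le J+2+n\varepsilon^{3/2}/20\le n\varepsilon^{3/2}/4.$$
By (A.9), all the heights $h_{J+2},\dots,h_{J+1+M}$ are therefore at least $\varepsilon$.

By (A.11), the $M$ chosen observations are retained at $x'$, although they were not retained at $x$. By (A.10) and $\Lambda(x)=0$, every observation retained at $x$ is also retained at $x'$. Hence
$$\hat\vartheta_{n,b}(x')-\hat\vartheta_{n,b}(x)\ge\frac M{nbA}\ge\frac{c_0\varepsilon}A.$$
Since $|f(x')-f(x)|\le2d\le2n^{-4}$, we conclude that $\|\hat\vartheta_{n,b}-f\|\ge c\varepsilon$.

*Step 5: bandwidths $\sqrt\varepsilon\le b\le b_0$.* Fix a Lipschitz probability density $w$ supported on $W$. Then
$$\int w\,\hat\vartheta_{n,b}=\frac1n\sum_{i=1}^nY_i(b),\qquad Y_i(b)=\frac1A\int w(X_i-bu)\,\mathbb 1\{V_i\le\varphi(u)\}\,du.$$
The functions $Y_i$ are bounded and Lipschitz in $b$, with deterministic constants. Hoeffding's inequality on a grid of mesh $1/n$ shows that, with probability at least $1-n^{-2}$,
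$$\sup_{0<b\le1}\Big|\frac1n\sum_{i=1}^nY_i(b)-\mathbb EY_1(b)\Big|\le C\sqrt{\frac{\log n}n}=o(\varepsilon).$$

On the other hand, $\varphi$ is even, and $f''$ has constant sign and is bounded away from zero within distance $b_0$ of $W$. Taylor's formula gives
$$\Big|\mathbb EY_1(b)-\int wf\Big|=\frac1A\Big|\iint w(x)\varphi(u)\{f(x+bu)-f(x)\}\,du\,dx\Big|\ge cb^2\ge c\varepsilon.$$
Thus $\|\hat\vartheta_{n,b}-f\|\ge|\int w(\hat\vartheta_{n,b}-f)|\ge c\varepsilon$ for all these bandwidths. This completes the proof of (b).

*Step 6: proof of* (a). The $N(0,9)$ density belongs to $\Sigma$ and satisfies the hypothesis of (b) with $x_0=0$ and $b_0=1$. Steps 4 and 5 therefore give $\mathcal F_n\ge c\rho_n^*$ for large $n$. Step 2 and Theorem 2(b) give $\mathcal F_n\le C\rho_n^*$.

It remains to bound $\mathcal K_k$ from below. Fix $0<\theta<1$ and, given a large $k$, let $n=\lceil k/(\theta\rho_k)\rceil$. If $k'\le k/\sqrt\theta$, then (C3) gives $\rho_{k'}\ge\theta^{1/5}\rho_k$. If $k'>k/\sqrt\theta$, then $k'/n\ge\sqrt\theta\rho_k/2$. Hence $\rho_n^*\ge\sqrt\theta\rho_k/2$, and Theorem 2(b) yields
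$$c\sqrt\theta\,\rho_k\le\mathcal F_n\le C(\mathcal K_k+\theta\rho_k),$$
where $c$ and $C$ do not depend on $\theta$. Choosing $\theta$ small gives $\mathcal K_k\ge c'\rho_k$ for some $c'>0$. □
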